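# Langevin Monte-Carlo Provably Mixes on Feature-Learning Neural Nets: The Leap Determines the Poincaré Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, from above and below, the Poincaré constant of the Gibbs measure of a neural net that learns features in high dimension. The net has a linear layer followed by a hidden layer with a power gate. Its widths do not grow with the input dimension $d$, and all weights are trained with weight decay. For any data with well-conditioned moments, we show that the Poincaré constant agrees, up to constants, with that of a measure on subspaces. We then estimate the latter for every Gaussian multi-index model. If the target has leap $\ell$, the Poincaré constant is bounded independently of the dimension and of the inverse temperature $\beta$ once $\beta\gtrsim d^{\ell}$. For $\ell\ge3$ this exponent is sharp: at $\beta=d^{s}$ with $1<s<\ell$, the constant is $\exp(\Theta(d^{(\ell-s)/(\ell-1)}))$. Consequently, Langevin Monte-Carlo samples the low-temperature Gibbs measure in polynomial time. Without the linear layer, the Poincaré constant is exponential in $d$ even when the target is a single neuron.

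## 1 Introduction

The simplest model of noisy gradient descent is Langevin Monte-Carlo (LMC),
$$\theta_{t+1}=\theta_t-\eta\nabla\Psi(\theta_t)+\sqrt{2\eta}\,\xi_t,\qquad \xi_t\sim N(0,I). \tag{1}$$
Here $\Psi$ is a regularized loss multiplied by an inverse temperature $\beta$. The speed at which (1) approaches the Gibbs measure $\mu\propto e^{-\Psi}$ is governed by the Poincaré constant $C_{PI}$ of $\mu$.

Kumar, Jha and Mukherjee (2025) use the finiteness of $C_{PI}$ to prove that LMC learns regularized depth-two nets. Both their running time and their sample size scale with $C_{PI}$. They leave its size open, and point out that the general bounds are exponential in the dimension.

The question matters most when the net has to find a few relevant directions in $\mathbb R^d$. This requires $\beta\gtrsim d$, where perturbation arguments give only $C_{PI}\le e^{O(\beta)}$. The loss then has degenerate saddles and a singular set of minimizers. A Poincaré inequality must also exclude traps that are far from any usual initialization. In this work we answer the question for a family of nets in this regime.

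### 1.1 Summary of Results

We study depth-two nets whose first weight matrix is factored,
$$f(x)=a^\top\sigma(WBx+b),\qquad\sigma(t)=t^D.$$
Equivalently, these are fully connected three-layer nets with a linear first layer. All of $a,W,b,B$ are trained on the squared loss with weight decay.

Theorem 4.1 covers every Gaussian multi-index target. The exponents depend on the target only through its leap $\ell$. Writing $\beta=d^s$, we obtain the following phases.

| Inverse temperature | Poincaré constant |
|---|---|
| $0<s<1$ | $\Theta(1)$ |
| $1<s<\ell$, with $\ell\ge3$ | $\exp\big(\Theta(d^{(\ell-s)/(\ell-1)})\big)$ |
| $s\ge\ell$ and $s>1$ | $\Theta(1)$ |

Thus, beyond $\beta\asymp d$, cooling lowers the barrier until it disappears. For targets of leap one, the constant is $\Theta(1)$ for all $\beta\ge Cd$.

The main step is Theorem 4.2, which assumes only moment bounds on the data. It shows that the hidden and outer layers affect $C_{PI}$ only through constants, however low the temperature. Theorem 4.3 shows that the linear layer cannot be removed. Corollary 4.4 gives polynomial-time sampling by LMC.

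### 1.2 Comparison to Existing Literature

*Firstly,* to our knowledge this is the first global Poincaré inequality for a feature-learning net whose constant is free of both dimension and temperature. The width-uniform bounds of Chewi, Nitanda and Zhang (2024) and S. Wang (2024) grow at least exponentially with the inverse temperature.

*Secondly,* we prove a matching lower bound. This identifies the temperature at which the measure becomes easy to sample.

*Thirdly,* the leap is known to govern optimization from a random start (Abbe, Boix-Adserà and Misiakiewicz, 2023; Bietti, Bruna and Pillaud-Vivien, 2023). Those results use projections, together with layerwise training or separated time scales. We use none of these devices, and our inequality concerns the whole parameter space.

Our nets differ from those of Kumar et al., which have bounded gates and a fixed outer layer. We do not bound the constant for that architecture.

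## 2 Related Works

### 2.1 Review of Isoperimetry for Non-Convex Losses

Raginsky, Rakhlin and Telgarsky (2017) related learning by Langevin dynamics to the spectral gap. Sharper low-temperature estimates are available under Polyak–Łojasiewicz or strict-saddle hypotheses (Li and Erdogdu, 2023; Chewi and Stromme, 2024; Gong, He and Shen, 2025). The degenerate saddles of our loss fall outside these hypotheses.

For neural nets, G. Wang, Mousavi-Hosseini and Chizat (2024) obtain a polynomial local rate for learning one neuron with a bilevel mean-field dynamics. Tiwary, Jhajharia and Banerjee (2026) study how width improves posterior sampling. Tsipory et al. (2026) prove convergence of the training loss directly.

Entropic barriers to Langevin dynamics were exhibited by Ben Arous, Gheissari and Jagannath (2020) and by Bandeira et al. (2023). Our lower bound follows their idea of a free-energy well.

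### 2.2 Review of Provable Learning of Multi-Index Models

The leap was introduced by Abbe et al. (2023). Bietti et al. (2023) studied gradient flow over subspaces, with the link fitted exactly at each instant. Formula (7) below and its monotone structure are due to them. Mousavi-Hosseini, Wu and Erdogdu (2025) learn multi-index models by mean-field Langevin dynamics, in time exponential in an effective dimension.

We also draw on three structural facts about nets:

- Wide nets with polynomial gates have no spurious valleys (Venturi, Bandeira and Bruna, 2019).
- Rescaling symmetries balance adjacent layers (Du, Hu and Lee, 2018).
- Weight decay on a homogeneous unit of degree above two acts as a concave penalty (Savarese et al., 2019).

Our contribution is to turn these facts into functional inequalities that are uniform in $\beta$ and $d$.

## 3 The Mathematical Setup of the Nets and Their Gibbs Measures

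We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

**Definition 1 (The Net and Its Gibbs Measure).** Fix $D\ge2$ and widths $K,p$. The parameters are $B\in\mathbb R^{K\times d}$ and $p$ neurons $\theta_j=(a_j,u_j)$, where $a_j\in\mathbb R$ and $u_j=(w_j,b_j)\in\mathbb R^{K}\times\mathbb R$. For a data distribution $\rho$, which may be empirical, set
$$f(x)=\sum_{j=1}^pa_j(w_j^\top Bx+b_j)^D,\qquad L=\tfrac12\mathbb E_\rho(y-f(x))^2,$$
$$\Psi=\beta L+\tfrac12\sum_j|\theta_j|^2+\tfrac d2|B|^2,\qquad \mu\propto e^{-\Psi}.$$

The regularizer is that of the Gaussian prior $\gamma$ with variance $1/d$ on the entries of $B$ and variance $1$ elsewhere.

**Definition 2 (Poincaré Constant).** $C_{PI}(\nu)$ is the least $C$ such that $\mathrm{Var}_\nu\varphi\le C\int|\nabla\varphi|^2d\nu$ for all bounded Lipschitz $\varphi$.

### 3.1 Regular Data and the Subspace Measure

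Let $\mathcal P$ be the space of polynomials of degree at most $D$ on $\mathbb R^K$, with the inner product of $L^2(N(0,I_K))$, and let $N=\dim\mathcal P$. Let $\mathrm{St}$ be the manifold of $K\times d$ matrices with orthonormal rows, with the Frobenius metric and the uniform probability measure $dO$.

**Definition 3 (Regular Data).** The distribution $\rho$ is $\Gamma$-regular if $\mathbb E_\rho y^2\le\Gamma^2$ and
$$\Gamma^{-2}|h|^2\le\mathbb E_\rho h(Ox)^2\le\Gamma^2|h|^2\qquad\text{for all }h\in\mathcal P,\ O\in\mathrm{St}.$$

No relation between $x$ and $y$ is assumed.

**Definition 4 (Subspace Measure).** On $\mathrm{St}$, define
$$F(O)=\min_{h\in\mathcal P}\tfrac12\mathbb E_\rho(y-h(Ox))^2,\qquad \pi\propto e^{-\beta F(O)}dO.$$

### 3.2 Multi-Index Data and the Leap

**Definition 5 (Multi-Index Data).** The data are multi-index with link $g$ if $x\sim N(0,I_d)$, $\mathbb Ey^4\le\Gamma^4$ with $\Gamma\geq1$, and the best polynomial predictor of $y$ of degree at most $D$ is $g(Ux)$. Here $U\in\mathbb R^{k\times d}$ has orthonormal rows, $k\ge1$, and no directional derivative of $g$ vanishes identically.

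This covers $\mathbb E[y\mid x]=g_*(Ux)$ for an arbitrary link $g_*$ whose degree-$D$ Hermite truncation is non-constant. One takes $g$ to be that truncation and discards the directions it ignores.

For a subspace $V\subseteq\mathbb R^k$, expand $g$ in the orthonormal Hermite polynomials of a basis adapted to $V\oplus V^\perp$. Let $\omega_q(V)$ be the sum of the squared coefficients of the terms that have degree $q$ in the coordinates of $V^\perp$. It depends only on $V$, and does so continuously.

**Definition 6 (Leap).** The leap of $g$ is the least $\ell$ such that $\omega_1(V)+\dots+\omega_\ell(V)>0$ for every subspace $V\ne\mathbb R^k$.

This is the rotation-invariant leap of Abbe et al. (2023). It is at most $D$ and can be much smaller. For example, $z_1+z_1z_2+\dots+z_1\cdots z_k$ has leap $1$, while $z_1\cdots z_k$ has leap $k$.

## 4 Main Results on the Poincaré Constant of Feature-Learning Nets

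Put
$$\Delta=(d^\ell/\beta)^{1/(\ell-1)}\quad\text{if }\ell\ge2,\qquad\Delta=0\quad\text{if }\ell=1.$$

**Theorem 4.1 (The Leap Determines the Poincaré Constant).** Consider multi-index data whose link $g$ has leap $\ell$. Let $K\ge k+2$ and $p\ge p_0(K,D)$. There are $c,C>0$, depending only on $g,D,K,p,\Gamma$, such that for all $d\ge C$ and $\beta\ge C$ the Gibbs measure of the population loss satisfies $C_{PI}(\mu)\ge1/2$ and the following.

1. If $\beta\le cd$, then $C_{PI}(\mu)\le C$.
2. If $\beta\ge Cd$, then $C_{PI}(\mu)\le Ce^{C\Delta}$. In particular, $C_{PI}(\mu)=\Theta(1)$ uniformly over $\beta\ge\max(Cd,d^\ell)$.
3. Suppose that $\ell\ge3$, or that $\ell=2$ and $g$ has no linear Hermite term. If $\beta\ge Cd$, then $C_{PI}(\mu)\ge c\beta^{-4}e^{c\Delta}$.

With probability at least $1-\delta$, the same bounds hold for the empirical loss on $n\ge\beta^2d^{2D}/\delta$ independent samples.

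**Remark.** Consider a teacher net with $k$ neurons, linearly independent weights and non-zero second Hermite coefficients. Its quadratic Hermite term is non-degenerate, so $\ell\le2$. Hence $C_{PI}=\Theta(1)$ for all $\beta\ge d^2$, at any fixed size of the teacher.

We obtain Theorem 4.1 from the following reduction.

**Theorem 4.2 (Reduction to Subspaces for Any Regular Data).** There is $p_0(K,D)$ with the following property. For every $p\ge p_0$ and every $\Gamma$ there is $C=C(K,D,p,\Gamma)$ such that, for all $d,\beta\ge C$ and all $\Gamma$-regular data,
$$\max\{1/2,\ C^{-1}C_{PI}(\pi)\}\le C_{PI}(\mu)\le C\big(1+C_{PI}(\pi)\big).$$

**Theorem 4.3 (The Linear Layer Is Necessary).** Consider the unfactored net $f(x)=\sum_{j\le p}a_j(w_j^\top x+b_j)^D$, where $p\ge2$ and the $w_j$ are the rows of $W\in\mathbb R^{p\times d}$. Let
$$\mu_0\propto\exp\big(-\beta L-\tfrac12(|a|^2+|b|^2+d|W|^2)\big).$$
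Take $x\sim N(0,I_d)$ and $y=(x_1+1)^D$, a target of leap one. There is $C=C(p,D)$ such that $C_{PI}(\mu_0)\ge e^d/C$ whenever $d\ge C$ and $Cd\le\beta\le e^d$.

This barrier concerns which neuron carries the signal. It does not prevent the unfactored net from learning, but it makes any guarantee that scales with $C_{PI}$ exponential in $d$.

**Corollary 4.4 (Polynomial-Time Sampling).** In either setting of Theorem 4.1, let $\beta\ge\max(Cd,d^\ell)$ and $0<\varepsilon<1$. Start LMC from $\gamma$ conditioned on $\|B\|\le2$ and $\sum_j|\theta_j|^2\le1$. With a suitable step size, after $(\beta/\varepsilon)^{O(D)}$ steps the iterate is within $\varepsilon$ of $\mu$ in total variation. With probability at least $1-\varepsilon-e^{-d}$, its population risk exceeds that of the best degree-$D$ polynomial by at most $C(d+\log\beta)/\beta$.

### 4.1 Sketch of the Proof of Theorem 4.1

(i) We rule out traps at large weights. Any $N+1$ neurons can exchange mass without changing $f$, and weight decay is concave along this exchange. So the dynamics quickly leaves states with many large neurons.

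(ii) We rule out traps at which the hidden features fail to span $\mathcal P$. Most bounded neurons are redundant, so they can move while the outer layer compensates. A polynomial inequality shows that the positions at which they stay redundant form a small set, at every scale. This is what makes the bound uniform in $\beta$.

(iii) Symmetries of the net control the remaining directions. On the resulting set, the law of the inner weights is comparable to a product measure with $\pi$ as a factor. This gives Theorem 4.2.

(iv) For $\pi$, a squared overlap $t$ with an unlearned direction costs entropy of order $dt$. It gains energy of order $\beta t^\ell$. The resulting barrier, $\max_t(dt-\beta t^\ell)$, is of order $\Delta$.

The complete proofs are in Appendices A–C.

## 5 Discussion

For the nets studied here, slow mixing has only one source, which is the search for the right subspace. Several questions remain.

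(a) The proof needs the power gate, both for its homogeneity and because its features span a finite-dimensional space. We do not know whether the same phases occur for $\tanh$.

(b) Our constants are not polynomial in the widths or the degree, and the sample size in Theorem 4.1 is not optimized. In particular, we do not cover the Bayesian scaling $n\asymp\beta$.

(c) We do not resolve the window $cd<\beta<Cd$. We also give no lower bound beyond $1/2$ for leap-two links that have a linear term.

## Appendix A. Proof of the Reduction to Subspaces

**Overview of the proof.** Claims 1–3 reduce the Poincaré inequality to a well-behaved set $\Omega$, which is treated in Appendix A.4. Unless stated otherwise, constants here depend only on $K,D,p,\Gamma$. Test functions $\varphi$ are bounded and Lipschitz, and $\mathcal E(\varphi)=\int|\nabla\varphi|^2d\mu$.

### A.1 Tools

We use the following standard facts. For the first three, see Bakry, Gentil and Ledoux (2014).

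- **(F1)** If $\mathrm{Ric}+\nabla^2\Psi\succeq\kappa>0$ on a compact connected manifold or a convex Euclidean domain, then $e^{-\Psi}$ has Poincaré constant at most $1/\kappa$. In the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (Meckes, 2019).
- **(F2)** Adding a function of oscillation $b$ to the potential changes $C_{PI}$ by a factor of at most $e^b$.
- **(F3)** The constant of a product measure is the largest constant of its factors. Pushing forward by a $\kappa$-Lipschitz map multiplies it by at most $\kappa^2$.
- **(F4)** For a non-zero polynomial $q$ of degree at most $m$ on a cube $I$, the set $\{|q|\le\epsilon\sup_I|q|\}$ has relative volume at most $C\epsilon^{1/m}$. Here $C$ depends only on $m$ and $\dim I$ (Brudnyi and Ganzburg, 1973).

For $\nu\propto e^{-\Psi}$ and a vector field $X$, put
$$\mathcal W[X]=X\cdot\nabla\Psi-\operatorname{div}X-|X|^2.$$
Integration by parts and the bound $2\varphi X\cdot\nabla\varphi\le\varphi^2|X|^2+|\nabla\varphi|^2$ give
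$$\int\varphi^2\,\mathcal W[X]\,d\nu\le\int|\nabla\varphi|^2d\nu. \tag{2}$$
This is a vector-field form of the Lyapunov method of Bakry et al. (2008). The choice $X=\nabla\Psi/2$ gives the quantity in Villani's condition. We will instead choose fields along which $f$ is constant. They grow at most polynomially, so no boundary terms arise.

If $\nu$ is a probability measure with $\nu(A)\le\epsilon$, then separating the mean of $\varphi$ gives
$$\int_A\varphi^2d\nu\le2\,\mathrm{Var}_\nu\varphi+2\epsilon\int\varphi^2d\nu. \tag{3}$$

Call a set $A$ **$\epsilon$-thin** if there is a constant $C$ such that
$$\int_A\varphi^2d\mu\le C\,\mathcal E(\varphi)+\epsilon\int\varphi^2d\mu\qquad\text{for all }\varphi.$$

### A.2 The Conditional Law of the Outer Layer

For $u=(w,b)$, let $\phi(u)\in\mathcal P$ be the polynomial $z\mapsto(w^\top z+b)^D$. These polynomials span $\mathcal P$ as $u$ ranges over any non-empty open set. Write
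$$\mathbf u=(u_1,\dots,u_p),\qquad\Phi=[\phi(u_1),\dots,\phi(u_p)],\qquad H=\Phi\Phi^\top.$$
Almost surely $B=Q^{1/2}O$, with $Q=BB^\top\succ0$ and $O\in\mathrm{St}$. Under $\gamma$, the matrix $O$ is uniform and independent of $Q$.

Define $\Sigma\succ0$ by $\langle h,\Sigma^{-1}h\rangle=\beta\,\mathbb E_\rho h(Bx)^2$. Let $h_B\in\mathcal P$ be the least-squares predictor of $y$ from $Bx$. Then
$$\beta L=\beta F(O)+\tfrac12\big\langle\Phi a-h_B,\ \Sigma^{-1}(\Phi a-h_B)\big\rangle.$$
Given $(B,\mathbf u)$, the vector $a$ is therefore Gaussian with covariance at most $I$. By the Gaussian conditioning formula, it has the law of
$$\xi+\Phi^\top(\Sigma+H)^{-1}\big(h_B+\Sigma^{1/2}\zeta-\Phi\xi\big), \tag{4}$$
where $\xi,\zeta$ are independent standard Gaussians. Moreover,
$$\int e^{-\beta L}\gamma(da)=e^{-\beta F(O)}\sqrt{\frac{\det\Sigma}{\det(\Sigma+H)}}\;e^{-\frac12\langle h_B,(\Sigma+H)^{-1}h_B\rangle}. \tag{5}$$

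Regularity gives $|h_O|\le\Gamma^2$. Since $h_B=h_O\circ Q^{-1/2}$, we have $|h_B|\le C$ whenever $Q\succeq I/2$.

On the shell $\{I/2\preceq Q\preceq2I\}$, the matrix $\beta\Sigma$ and its inverse are bounded. The derivatives of $\beta\Sigma$ and $h_B$ with respect to $B$ are bounded there too. This follows from Hölder's inequality, since regularity gives $\mathbb E_\rho(v^\top x)^{2D}\le C|v|^{2D}$.

### A.3 The Dynamics Has No Remote Traps

**Claim 1 (Most Neurons Are Bounded).** There is $R_0=R_0(K,D)$ such that, for $p\ge8N$, the set
$$A_1=\{\text{at least }p/4\text{ neurons have }|\theta_j|\ge2R_0\}$$
is $1/12$-thin.

*Proof.* Fix a set $\mathcal J$ of $N+1$ neurons. Condition on everything except the radii $r_j=|\theta_j|$, $j\in\mathcal J$. Their conditional potential is
$$\beta L+\sum_{j\in\mathcal J}\big(r_j^2/2-(K+1)\log r_j\big).$$
Neuron $j$ contributes $r_j^{D+1}\psi_j$ to $\Phi a$, where $\psi_j\in\mathcal P$ is fixed by the conditioning. Since $|\mathcal J|>N$, there is $v\ne0$ with $\sum_jv_j\psi_j=0$. Let $\tau(r)$ be the unit vector parallel to $(v_jr_j^{-D})_j$. Then $L$ is constant along $\tau$.

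Put $s=r\cdot\tau$. Differentiation gives
$$\partial_i\tau_j=-D\,\frac{\tau_i}{r_i}\,(\delta_{ij}-\tau_i\tau_j),\qquad \tau\cdot\nabla s=1-D+Ds\sum_i\frac{\tau_i^3}{r_i}.$$
Take $X=s\tau/2$. Where $\min_jr_j\ge R_0$,
$$\mathcal W[X]\ge\frac{s^2}4+\frac{D-1}2-\frac{C(K,D)\,|s|}{R_0}\ge\frac14,$$
provided $R_0$ is large.

Let $\chi=\min\{1,(\min_jr_j/R_0-1)_+\}$, which is $1/R_0$-Lipschitz. Apply (2) to $\varphi\chi$ and integrate over the conditioning:
$$\int_{\{\min_{\mathcal J}r_j\ge2R_0\}}\varphi^2d\mu\le8\,\mathcal E(\varphi)+8R_0^{-2}\int\varphi^2d\mu.$$
On $A_1$, a uniformly random $\mathcal J$ consists of large neurons with probability at least $(1/4-N/p)^{N+1}\ge8^{-N-1}$. Averaging over $\mathcal J$ shows that $A_1$ is $8^{N+2}R_0^{-2}$-thin. Now take $R_0$ large. ∎

**Claim 2 (The Features Span).** There are $p_0$ and $c_0>0$, depending only on $K,D$, such that the following holds for $p\ge p_0$. If $A_2=\{\Sigma+H\not\succeq c_0I\}$, then $A_2\setminus A_1$ is $1/12$-thin.

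*Proof.* Let the subscript $-j$ denote omission of neuron $j$, and put $\Lambda=(\Sigma+H_{-j})^{-1}$. Define the polynomials
$$P_j(u)=\langle\phi(u),\Lambda\phi(u)\rangle,\qquad S_j(u)=\langle\phi(u),\Lambda h_B\rangle,\qquad v_j(u)=\Phi_{-j}^\top\Lambda\phi(u).$$
They satisfy $|v_j|^2\le P_j$.

**Step 1: Reduction to one neuron.** Let $I_0=[-2R_0,2R_0]^{K+1}$. Let $c_0>0$ be the least eigenvalue of the average of $\phi\phi^\top$ over $I_0$. If $P_j\le1$ on $I_0$, then averaging gives $\operatorname{tr}\Lambda\le1/c_0$, so $\Sigma+H\succeq c_0I$. Hence on $A_2$ we have $\sup_{I_0}P_j>1$ for every $j$.

Put $\delta=8N/p$, and assume $\delta<1/2$. By the Sherman–Morrison formula,
$$\sum_j\frac{P_j(u_j)}{1+P_j(u_j)}=\operatorname{tr}\big((\Sigma+H)^{-1}H\big)\le N.$$
So at most $p/4$ neurons have $P_j(u_j)>\delta$. Therefore $\mathbf 1_{A_2\setminus A_1}\le\frac2p\sum_j\mathbf 1_{E_j}$, where
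$$E_j=\Big\{|\theta_j|<2R_0,\ \ P_j(u_j)\le\delta,\ \ \sup_{I_0}P_j>1\Big\}.$$
It suffices to show that each $E_j$ is $1/24$-thin.

**Step 2: Compensating with the outer layer.** Condition on $(B,\mathbf u_{-j})$ and drop the index from $P,S,v$. Given $\theta_j$, the vector $a_{-j}$ is Gaussian. Its mean is $\Phi_{-j}^\top\Lambda h_B-a_jv(u_j)$, and its covariance does not depend on $\theta_j$. Hence
$$\tilde a=a_{-j}+a_jv(u_j)$$
is independent of $\theta_j$. Condition on $\tilde a$ as well. By (5), applied to the other $p-1$ neurons, the density of $\theta_j$ is proportional to
$$\exp\big(-\tfrac12|\theta_j|^2-\tfrac12a_j^2P(u_j)+a_jS(u_j)\big). \tag{6}$$
The restriction $\tilde\varphi$ of $\varphi$ to this slice satisfies
$$|\partial_{a_j}\tilde\varphi|\le(1+|v|)\,|\nabla\varphi|,\qquad|\nabla_{u_j}\tilde\varphi|\le(1+|a_j||\nabla v|)\,|\nabla\varphi|.$$
We split $E_j$ according to a threshold $S_0$.

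**Step 3: The part where $|S(u_j)|>S_0$.** Fix $u_j$ with $P(u_j)\le\delta$ and $|S(u_j)|>S_0$. Then $|v|\le1$, and $a_j$ is Gaussian with variance at most $1$ and mean at least $S_0/2$ in absolute value. For large $S_0=S_0(K,D)$, the event $|a_j|<2R_0$ has probability at most $1/96$. By (3) and (F1), this part of $E_j$ is $1/48$-thin.

**Step 4: The part where $|S(u_j)|\le S_0$.** Let $q=P+\delta S^2/S_0^2$, a non-negative polynomial of degree at most $2D$. On this part of $E_j$, we have $q(u_j)\le2\delta$ and $\sup_{I_0}q>1$.

Consider the maximal dyadic subcubes $I$ of $I_0$ on which $q\le1$. They have disjoint interiors and cover $\{q\le2\delta\}\cap I_0$. On the parent of $I$, the supremum of $q$ exceeds $1$. Rescaling and equivalence of norms on polynomials therefore give $\sup_Iq\ge c(K,D)$. By (F4), the set $\{q\le2\delta\}$ has relative volume at most $C(K,D)\delta^{1/(2D)}$ in $I$.

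Now condition (6) on the box $[-2R_0,2R_0]\times I$. Since $P\le1$ there and $e^{aS}+e^{-aS}\ge2$, the integral of (6) over the box is at least $c(K,D)\operatorname{vol}(I)$. On our part of $E_j$, the function (6) is at most $e^{2R_0S_0}$. So this part has conditional probability at most $C(K,D)\delta^{1/(2D)}$. That constant does not depend on $p$. We can therefore choose $p_0$ so that the probability is at most $1/96$ for all $p\ge p_0$.

It remains to bound the variance on the box. There $|S|\le S_0/\sqrt\delta$, so (6) is bounded above and below by constants, which may now depend on $p$. If $I$ has side $t$, the Poincaré inequality for a box and (F2) give
$$\mathrm{Var}\,\tilde\varphi\le C\,\mathbb E\big[|\partial_{a_j}\tilde\varphi|^2+t^2|\nabla_{u_j}\tilde\varphi|^2\big].$$
The polynomial $v$ is bounded by $1$ on $I$, so $t|\nabla v|\le C$ there, again by equivalence of norms. Hence $\mathrm{Var}\,\tilde\varphi\le C\,\mathbb E|\nabla\varphi|^2$, however small $I$ is.

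Apply (3), sum over the boxes and integrate over the conditioning. This part of $E_j$ is also $1/48$-thin. ∎

**Claim 3 (The Remaining Directions).** There are constants $R_1,R_2$ such that, for $d\ge C$, each of the following sets is $1/12$-thin:
$$A_3=\{Q\not\succeq I/2\},\qquad A_4=\{|a|>R_1\}\setminus(A_2\cup A_3),$$
$$A_5=\{|a|\le R_1,\ |\mathbf u|>R_2\},\qquad A_6=\{|\mathbf u|\le R_2,\ Q\not\preceq2I\}.$$

*Proof.* For a smooth function $\alpha$, put $A=\alpha(Q)$. Let $Y_\alpha$ be the field $\dot B=AB$, $\dot w_j=-Aw_j$. It preserves $f$ and the row space of $B$. Computing in an eigenbasis of $Q$, with eigenvalues $q_i$, gives
$$Y_\alpha\cdot\nabla\Psi-\operatorname{div}Y_\alpha=d\operatorname{tr}(AQ)-\sum_jw_j^\top Aw_j-(d-p)\operatorname{tr}A-e_\alpha, \tag{$*$}$$
$$e_\alpha=\sum_iq_i\alpha'(q_i)+\sum_{i,i'}q_{i'}\frac{\alpha(q_i)-\alpha(q_{i'})}{q_i-q_{i'}}.$$
The quotient is read as a derivative when $q_i=q_{i'}$. If $\alpha'$ has compact support, then $e_\alpha$ is bounded. Below, $\alpha$ and the compactly supported cutoffs $\chi$ take values in $[0,1]$.

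*The set $A_3$.* Take $\alpha=1$ on $[0,1/2]$ and $\alpha=0$ on $[3/4,\infty)$. Then $|Y_\alpha|^2\le K+\sum_jw_j^\top Aw_j$, so
$$\mathcal W[-Y_\alpha]\ge\tfrac d4\operatorname{tr}A-C\ge\tfrac d4\mathbf 1_{A_3}-C.$$
By (2), $A_3$ is $C/d$-thin.

*The set $A_4$.* The events $A_2,A_3$ depend only on $(B,\mathbf u)$. Outside them, the conditional mean of $a$ has squared norm at most $\langle h_B,(\Sigma+H)^{-1}h_B\rangle\le C$. Choose $R_1$ large, and apply (3) and (F1) to the conditional law of $a$.

*The set $A_5$.* The field $Y$ given by $\dot{\mathbf u}=\mathbf u$, $\dot a=-Da$ preserves $f$. Let $\chi(a)=1$ for $|a|\le R_1$. Then $\mathcal W[\chi Y/2]\ge\chi|\mathbf u|^2/4-C$, where $C$ depends on $R_1$. Apply (2) and choose $R_2$ large.

*The set $A_6$.* Take $\alpha=0$ on $[0,3/2]$ and $\alpha=1$ on $[2,\infty)$. Let $\chi(\mathbf u)=1$ for $|\mathbf u|\le R_2$. Since $A(Q-I)\succeq AQ/3$,
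$$\mathcal W[\chi Y_\alpha]\ge(d/3-1)\,\chi\operatorname{tr}(AQ)-C.$$
By (2), $A_6$ is $C/d$-thin. ∎

### A.4 Proof of Theorem 4.2

For large $\beta$ we have $\Sigma\preceq c_0I/2$ on the shell. So every point outside $A_1\cup\dots\cup A_6$ lies in
$$\Omega=\{I/2\preceq Q\preceq2I,\ \ |\mathbf u|\le R_2,\ \ H\succeq c_0I/2\}.$$
By Claims 1–3, $\Omega^c$ is $1/2$-thin. Rearranging,
$$\int\varphi^2d\mu\le2\int_\Omega\varphi^2d\mu+C\,\mathcal E(\varphi). \tag{$**$}$$

**Upper bound.** The open set $\{\mathbf u:H\succ0\}$ is connected, because $p\ge2N$. To see this, fix a generic $\mathbf u^\circ$, any $N$ of whose features span $\mathcal P$. From any point of the set, hold $N$ spanning neurons fixed and move the others to their positions in $\mathbf u^\circ$. Then move the first $N$.

Hence the compact set $\{|\mathbf u|\le R_2,\ H\succeq c_0I/2\}$ lies in a bounded, connected, smooth domain $\mathcal U$ on which $H\succeq cI$. This domain does not depend on $d$, $\beta$ or $\rho$. Let $\Omega'\supseteq\Omega$ be the event that $Q$ is in the shell and $\mathbf u\in\mathcal U$.

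On $\Omega'$, the expression (5) is within constant factors of $\beta^{-N/2}e^{-\beta F(O)}$. So, given $\Omega'$, the law of $(O,\mathbf u,Q)$ is within constant factors of the product of three measures:

- the subspace measure $\pi$;
- the uniform measure on $\mathcal U$;
- the Wishart density $\det Q^{(d-K-1)/2}e^{-d\operatorname{tr}Q/2}$, restricted to the convex shell.

The second has a fixed finite Poincaré constant, and the third has a bounded one by (F1). The map $(Q,O)\mapsto Q^{1/2}O$ is $C$-Lipschitz on the shell. By (F2) and (F3), the law of $(B,\mathbf u)$ given $\Omega'$ has Poincaré constant at most $C(1+C_{PI}(\pi))$.

Let $\bar\varphi=\mathbb E[\varphi\mid B,\mathbf u]$. On $\Omega'$, the derivative of (4) in $(B,\mathbf u)$ has norm at most $C(1+|\xi|+|\zeta|)$. By Cauchy–Schwarz,
$$|\nabla\bar\varphi|^2\le C\,\mathbb E\big[|\nabla\varphi|^2\mid B,\mathbf u\big].$$
Also $\mathrm{Var}(\varphi\mid B,\mathbf u)\le\mathbb E[|\nabla_a\varphi|^2\mid B,\mathbf u]$, by (F1). With $m=\mathbb E[\varphi\mid\Omega']$, the law of total variance gives
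$$\int_{\Omega'}(\varphi-m)^2d\mu\le C\big(1+C_{PI}(\pi)\big)\mathcal E(\varphi).$$
Applying $(**)$ to $\varphi-m$ proves the upper bound.

**Lower bound.** The gradient of $|u_1|^2-Da_1^2$ is orthogonal to $\nabla L$. Hence $|u_1|^2-Da_1^2-(K+1-D)$ is an eigenfunction of the Langevin generator with eigenvalue $-2$. This gives $C_{PI}(\mu)\ge1/2$.

Every field and slice used in Claims 1–3 preserves the row space of $B$. So those proofs remain valid if $\mu$ is multiplied by a bounded non-negative function of the row space. Taking $\varphi=1$ shows that
$$\mu(\Omega\mid\text{row space})\ge1/2.$$
By (5), the law of the row space under $\mu$ is therefore within constant factors of its law under $\pi$. Both measures are invariant under $O(K)$, which acts simultaneously on $B$ and the $w_j$. So the law of $O$ under $\mu$ is within constant factors of $\pi$.

Since $Y_\alpha$ preserves the row space, $(*)$ has conditional mean zero given the row space. Take $\alpha(q)=1/(q+\epsilon)$, for which $-e_\alpha\le(K+1)\operatorname{tr}A$. Letting $\epsilon\to0$ and using the $O(K)$-invariance, we get
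$$\mathbb E_\mu[\operatorname{tr}Q^{-1}\mid O]\le\frac{dK}{d-p-K-1}\le C.$$

The map $B\mapsto O$ has derivative of norm at most $C\|Q^{-1/2}\|$. It is singular only on the rank-deficient matrices, which have codimension $d-K+1\ge2$. So for Lipschitz $\psi$ on $\mathrm{St}$, the function $\psi(O)$ is in $H^1(\mu)$, and
$$\mathrm{Var}_\pi\psi\le C\,\mathrm{Var}_\mu\psi(O)\le C\,C_{PI}(\mu)\int|\nabla\psi|^2d\pi.\qquad∎$$

## Appendix B. The Subspace Measure of a Multi-Index Model

In this appendix $\rho$ is the population distribution, $K\ge k+2$, and constants may also depend on $g$.

### B.1 Preliminaries

Put $M=OU^\top$ and $G=M^\top M$, so that $0\preceq G\preceq I_k$. Let $\lambda_i$ be the eigenvalues of $G$, and let $\hat g_\alpha$ be the Hermite coefficients of $g$ in an eigenbasis. Conditioning on $Ox$ sends the Hermite polynomials of $Ux$ to orthogonal polynomials of squared norm $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Thus, as in Bietti et al. (2023), $F=\text{const}-J(G)$ with
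$$J(G)=\frac12\sum_{\alpha\neq0}\hat g_\alpha^2\lambda^\alpha=\frac12\sum_{j=1}^D\langle g_j,G^{\otimes j}g_j\rangle. \tag{7}$$
Here $g_j$ is the symmetric tensor of normalized Hermite coefficients of degree $j$.

Under $dO$, the matrix $G$ has the Beta density (Muirhead, 1982), proportional to
$$\det G^{(K-k-1)/2}\det(I-G)^{(d-K-k-1)/2}. \tag{8}$$
Equivalently, $G=I-Z^\top Z$, where $Z\in\mathbb R^{(d-K)\times k}$ has density proportional to $\det(I-Z^\top Z)^{(K-k-1)/2}$ on $\|Z\|\le1$.

For a subspace $V$, write $G_{11},G_{12},G_{22}$ for the blocks of $G$ along $V\oplus V^\perp$. Let $g_V$ be the part of $g$ of Hermite degree zero in $V^\perp$. Let $J_V(G_{11})$ be the function (7) built from $g_V$, and let $\pi_V\propto e^{\beta J_V}dO$. Call $V$ *essential* if no derivative of $g_V$ along a direction of $V$ vanishes identically. The space $\mathbb R^k$ is essential.

**Lemma B.1 (Concentration).** Let $V$ be essential, let $z=\operatorname{tr}(I-G_{11})$, and let $\beta\ge d$. Then
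$$\int e^{\beta(J_V(I)-J_V)/2}d\pi_V\le C^d,\qquad\pi_V(z\ge s)\le C^de^{-c\beta s}.$$

*Proof.* We may assume $r=\dim V\ge1$. By essentiality and compactness, the terms of $g_V$ that involve any given basis direction have total squared coefficient at least $c$. Applying this to the lowest eigenvector of $G_{11}$ in (7) gives
$$cz\le J_V(I)-J_V\le Cz.$$
Use the representation by $Z$ with $r$ in place of $k$, so that $z=|Z|^2$. The integral in the lemma equals $\mathcal I(\beta/2)/\mathcal I(\beta)$, where
$$\mathcal I(\beta)=\int_{\|Z\|\le1}\det(I-Z^\top Z)^{(K-r-1)/2}e^{-\beta(J_V(I)-J_V)}dZ.$$
Comparison with a Gaussian integral gives $\mathcal I(\beta/2)\le C^d\beta^{-r(d-K)/2}$. Restricting to the ball $|Z|^2\le d/(2\beta)$ gives $\mathcal I(\beta)\ge C^{-d}\beta^{-r(d-K)/2}$. The second assertion follows by Markov's inequality. ∎

### B.2 The Upper Bound

**Proposition B.2.** If $\beta\ge Cd$, then $C_{PI}(\pi)\le Ce^{C\Delta}$.

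*Proof.* Write $m=\lambda_{\min}(G)$.

**Step 1: Near the optimum.** We show that, for a small constant $\epsilon_0<1/2$, the measure $\pi$ conditioned on $\mathcal C=\{m\ge1-\epsilon_0\}$ has bounded Poincaré constant.

Take $U=[I_k,0]$. The group $SO(K)\times SO(d-k)$ preserves $\pi$. It acts transitively on each level set of $G$, since $K>k$ and $d-k>K$. So the conditioned measure is the law of
$$\Theta_1\begin{pmatrix}(I-Z^\top Z)^{1/2}&0&Z^\top\\0&I_{K-k}&0\end{pmatrix}\begin{pmatrix}I_k&0\\0&\Theta_2\end{pmatrix}.$$
Here $\Theta_1,\Theta_2,Z$ are independent, the $\Theta_i$ are Haar rotations, and $Z$ has density proportional to
$$\det(I-Z^\top Z)^{(K-k-1)/2}e^{\beta J(I-Z^\top Z)}$$
on the convex set $\|Z\|^2\le\epsilon_0$.

The determinant factor is log-concave. Since $\mathbb R^k$ is essential, (7) gives $\nabla J(I)\succ0$. For small $\epsilon_0$, the second derivative of $-J(I-Z^\top Z)$ in a direction $\dot Z$ is therefore at least
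$$2\operatorname{tr}\big(\nabla J\,\dot Z^\top\dot Z\big)-C\epsilon_0|\dot Z|^2\ge c|\dot Z|^2.$$
By (F1), all three factors have bounded Poincaré constants. The displayed map is $C$-Lipschitz, so (F3) completes this step.

**Step 2: A field that points to the optimum.** For functions of $G$, gradients on $\mathrm{St}$ satisfy
$$\langle\operatorname{grad}F_1,\operatorname{grad}F_2\rangle=4\operatorname{tr}\big(\nabla F_1\,(I-G)\,\nabla F_2\,G\big).$$
So the field $X=\frac14\operatorname{grad}\log\det G$ moves $G$ by $\dot G=I-G$. Its divergence is a function of $G$ by symmetry, and can be read off from (8):
$$|X|^2=\tfrac14\operatorname{tr}(G^{-1}-I),\qquad\operatorname{div}X=\tfrac{K-k-1}2\operatorname{tr}(G^{-1}-I)-\tfrac{k(d-K)}2.$$
Since $K\ge k+2$, we have $\operatorname{div}X-|X|^2\ge-kd/2$.

The flow of $X$ fixes the eigenvectors of $G$. Hence the derivative of $J$ along $X$ is
$$XJ=\frac12\sum_\alpha\hat g_\alpha^2\sum_i\alpha_i(1-\lambda_i)\lambda^{\alpha-e_i}.$$
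Let $V\ne\mathbb R^k$ be spanned by the eigenvectors with eigenvalue greater than $(1+m)/2$. If $\alpha$ has degree between $1$ and $\ell$ in $V^\perp$, its inner sum is at least $2^{-D-1}(1-m)m^{\ell-1}$. By Definition 6 and compactness, $\omega_1+\dots+\omega_\ell$ is bounded below on proper subspaces. Therefore
$$XJ\ge c_1m^{\ell-1}(1-m). \tag{9}$$

**Step 3: Filling the well.** Let $C_1=(k+2)/(2\epsilon_0)$. For $\ell\ge2$, put
$$m_*=\Big(\frac{C_1d}{c_1\beta}\Big)^{1/(\ell-1)},\qquad\psi=C_1d\,\min(m,m_*).$$
For $\ell=1$, put $\psi=0$. When $\beta\ge Cd$, the function $\psi$ is constant on $\mathcal C$ and has oscillation at most $C\Delta$. Since $Xm=1-m$, (9) gives
$$X(\beta J+\psi)\ge C_1d(1-m)\qquad\text{almost everywhere}.$$
So, for the measure $\pi'\propto e^\psi\pi$,
$$\mathcal W[-X]\ge C_1d(1-m)-\tfrac{kd}2\ge d\,\mathbf 1_{\mathcal C^c}-\tfrac{kd}2\mathbf 1_{\mathcal C}.$$

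The field $X$ is singular where $m=0$. We therefore apply (2) to $\varphi\chi(m/\epsilon)$, where $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. The squared gradient of the cutoff is at most $Cm^{-1}\mathbf 1_{\{m\le2\epsilon\}}$. Its integral tends to zero with $\epsilon$, because $\operatorname{tr}G^{-1}$ is integrable under (8) when $K\ge k+2$. In the limit,
$$\int_{\mathcal C^c}\varphi^2d\pi'\le\frac1d\int|\nabla\varphi|^2d\pi'+\frac k2\int_{\mathcal C}\varphi^2d\pi'.$$
Subtract from $\varphi$ its mean on $\mathcal C$ and use Step 1. This gives $C_{PI}(\pi')\le C$, and (F2) finishes the proof. ∎

### B.3 The Lower Bound

**Proposition B.3.** Under the hypotheses of Theorem 4.1(3), if $\Delta$ exceeds a constant, then $C_{PI}(\pi)\ge c\beta^{-4}e^{c\Delta}$.

*Proof.* By minimality of $\ell$, some proper subspace $V$ has $\omega_1(V)=\dots=\omega_{\ell-1}(V)=0$. Choose one of least dimension. It is essential, since a direction ignored by $g_V$ could be removed from it. If $\ell=2$, our hypothesis gives $V=\{0\}$.

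**Step 1: The test function.** Let $z=\operatorname{tr}(I-G_{11})$. By Lemma B.1, there is a constant $C_2$ such that $z_0=C_2d/\beta$ satisfies $\pi_V(z\ge z_0/2)\le e^{-d}$. We have $z_0\le1$ when $\beta\ge Cd$. For a small constant $\epsilon$, put
$$t=\operatorname{tr}G_{22}+|G_{12}|^2/z_0,\qquad t_0=\epsilon\,(d/\beta)^{1/(\ell-1)},$$
so that $dt_0=\epsilon\Delta$. Define
$$\varphi=\chi(z/z_0)\,\chi(t/t_0),$$
where the cutoff $\chi$ is $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Then $|\nabla\varphi|\le C\beta^2$.

**Step 2: Under $\pi_V$, the function is rarely different from $1$.** Split $M=[M_1,M_2]$ along $V\oplus V^\perp$. By rotation invariance,
$$M_2=(I-M_1M_1^\top)^{1/2}Y.$$
Here $Y$ is independent of $M_1$, and consists of $k-\dim V$ columns of a uniform $K\times(d-\dim V)$ matrix with orthonormal rows. This holds under $dO$, and also under $\pi_V$, whose density depends only on $M_1$. In particular, $\pi_V(|Y|^2\ge s)\le Ce^{-cds}$.

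We have $\operatorname{tr}G_{22}\le|Y|^2$ and $G_{12}=(I-G_{11})^{1/2}M_1^\top Y$. Thus $t\le2|Y|^2$ whenever $z\le z_0$. It follows that
$$\pi_V(\varphi\ne1)\le Ce^{-c_2dt_0},$$
with $c_2$ independent of $\epsilon$.

**Step 3: Comparing $\pi$ with $\pi_V$.** Every non-zero tensor entry of $g-g_V$ has at least $\ell$ indices in $V^\perp$. Expanding the tensor form of (7) gives
$$|J-J_V|\le C\big((\operatorname{tr}G_{22})^\ell+|G_{12}|^\ell\big).$$
The last term is absent when $V=\{0\}$, and otherwise $\ell\ge3$. On the support of $\varphi$ we have $\operatorname{tr}G_{22}\le t_0$ and $|G_{12}|^2\le z_0t_0$. So, for small $\epsilon$,
$$\beta|J-J_V|\le C\big(\epsilon^{\ell-1}+C_2\sqrt\epsilon\big)dt_0\le c_2dt_0/4$$
on that support. For large $\Delta$, Step 2 now gives
$$\frac{\int|\nabla\varphi|^2d\pi}{\int\varphi^2d\pi}\le C\beta^4e^{c_2dt_0/2}\,\frac{\pi_V(\varphi\ne1)}{\pi_V(\varphi=1)}\le C\beta^4e^{-c_2\epsilon\Delta/2}.$$

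Finally, $\operatorname{tr}(I-G)\ge1/2$ on the support of $\varphi$. By Lemma B.1 for $\mathbb R^k$, this support has $\pi$-measure at most $1/2$. Hence $\mathrm{Var}_\pi\varphi\ge\frac12\int\varphi^2d\pi$, and the bound follows. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 4.1

The population distribution is $\Gamma$-regular, so Theorem 4.2 applies. Parts 2 and 3 follow from Propositions B.2 and B.3. When $\Delta$ is bounded, part 3 follows instead from $C_{PI}(\mu)\ge1/2$.

For part 1, lift $\pi$ to $SO(d)$ by viewing $O$ as the first $K$ rows. The function $J$ is a fixed polynomial in $M$, so its Hessian on $SO(d)$ is bounded by a constant. For $\beta\le cd$, (F1) and (F3) give $C_{PI}(\pi)\le C/d$.

For the empirical loss, consider the sample averages of $x^{\otimes j}$ for $j\le2D$, of $yx^{\otimes j}$ for $j\le D$, and of $y^2$. Their total mean squared error is at most $Cd^{2D}/n$. With probability at least $1-\delta$, all of them are therefore within $C/\beta$ of their means in Euclidean norm.

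The coefficient tensors of $h(Ox)$ have norm at most $C|h|$, uniformly in $O$. On the event above, the empirical distribution is thus $2\Gamma$-regular, and its function $F$ is uniformly within $C/\beta$ of the population one. By (F2), the two subspace measures have comparable Poincaré constants. Apply Theorem 4.2 to the empirical distribution. ∎

### C.2 Proof of Theorem 4.3

Let $z$ be the squared distance from $e_1$ to the row space of $W$. Comparing top-degree Hermite terms gives
$$L\ge\Big|\sum_ja_jw_j^{\otimes D}-e_1^{\otimes D}\Big|^2\ge1-(1-z)^D\ge z. \tag{10}$$

Let $\gamma$ now be the Gaussian prior of the unfactored net. Consider the event that $w_1,b_1,a_1$ are each within $\sqrt{d/\beta}$ of $e_1,1,1$, and that $|a_j|\le\sqrt{d/\beta}$ and $|(w_j,b_j)|\le3$ for $j\ge2$. On it, $L\le Cd/\beta$. Therefore
$$\int e^{-\beta L}d\gamma\ge C^{-d}(d/\beta)^{(d+p+1)/2}. \tag{11}$$

Under $\gamma$, the variable $z$ has law $\mathrm{Beta}(\frac{d-p}2,\frac p2)$ and is independent of the singular values of $W$. Its density gives
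$$\int e^{-\beta z}d\gamma\le C^d(d/\beta)^{(d-p)/2}.$$
For every constant $C'$ there is $\delta>0$ such that some singular value lies outside $[\delta,1/\delta]$ with $\gamma$-probability at most $e^{-C'd}$. By (10) and (11), that event has $\mu_0$-probability at most $C^d\beta^{p+1}e^{-C'd}$. Since $\beta\le e^d$, we can fix $\delta$ so that this is at most $e^{-d}$. For any fixed $\epsilon>0$, (11) also gives $\mu_0(L>\epsilon^2)\le e^{-d}$ once $\beta\ge C(\epsilon)d$.

Work outside these two events. Let $w_j^*$ be the basis of the row space dual to the $w_j$, so that $|w_j^*|\le1/\delta$. Put $s_j=\langle e_1,w_j^*\rangle$. Testing the tensor in (10) against $(w_i^*)^{\otimes(D-1)}\otimes w_j^*$ gives
$$|s_i^{D-1}s_j|\le\epsilon\delta^{-D}\qquad(i\ne j).$$
Also $|e_1-\sum_js_jw_j|\le\epsilon$, so some $|s_i|\ge\delta/(2p)$. All other $s_j$ are then $O(\epsilon)$, and $w_i$ makes an angle $O(\epsilon)$ with the line $\mathbb Re_1$.

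Every other row is at distance at least $\delta$ from $\mathbb Rw_i$. For small $\epsilon$, exactly one row is therefore within $\delta/4$ of $\mathbb Re_1$, and the others are at distance at least $\delta/2$ from it.

Thus $\operatorname{dist}(w_1,\mathbb Re_1)$ lies in $(\delta/4,\delta/2)$ with probability at most $2e^{-d}$. By permutation symmetry, it lies on each side of this interval with probability at least $1/(2p)$. A Lipschitz function of this distance that rises from $0$ to $1$ across the interval has variance at least $c$ and Dirichlet energy at most $Ce^{-d}$. ∎

### C.3 Proof of Corollary 4.4

**Step 1: The diffusion mixes.** The initial set has prior mass at least $c$, and $L\le C$ on it. So the initial density relative to $\mu$ is at most $Ce^{C\beta}$. By Theorem 4.1, the diffusion with drift $-\nabla\Psi$ is within $\varepsilon/4$ of $\mu$ in total variation at time $T=C(\beta+\log(1/\varepsilon))$.

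**Step 2: It stays in a ball.** Let
$$\mathcal V=|a|^2+2|\mathbf u|^2+|B|^2-\sum_j|w_j|^2,$$
which dominates the squared norm of the parameters. By homogeneity,
$$\nabla\mathcal V\cdot\nabla L=(2+4D)\,\mathbb E_\rho[f(f-y)]\ge-C.$$
So the generator applied to $\mathcal V$ is at most $C(\beta+d)\le C\beta$. By optional stopping, the diffusion leaves the ball of radius $R=C\sqrt{\beta T/\varepsilon}$ before time $T$ with probability at most $\varepsilon/8$.

**Step 3: Discretization.** Compose the drift with the projection onto this ball. The new drift has size and Lipschitz constant at most $\kappa=C\beta R^{4D+2}$. By Girsanov's theorem, the relative entropy of its interpolated Euler scheme with respect to its diffusion on $[0,T]$ is at most
$$CT\kappa^2(\eta^2\kappa^2+\eta d).$$
A step size $\eta=(\varepsilon/\beta)^{O(D)}$ makes the two path laws $\varepsilon/8$-close in total variation. Each truncated process agrees with its untruncated version until it leaves the ball. Adding the errors proves the sampling claim.

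**Step 4: The risk.** Let $F_*=\min F$. Use $L\ge F$ in the numerator below, and (5) restricted to $\Omega$ in the denominator. With Lemma B.1, this gives
$$\int e^{\beta(L-F_*)/2}d\mu=\frac{\int e^{-\beta(L-F_*)/2}d\gamma}{\int e^{-\beta(L-F_*)}d\gamma}\le C\beta^{N/2}\int e^{\beta(F-F_*)/2}d\pi\le C^d\beta^{N/2}.$$
By Markov's inequality, $L\le F_*+C(d+\log\beta)/\beta$ with $\mu$-probability at least $1-e^{-d}$. For the population loss, $F_*$ is the risk of the best degree-$D$ polynomial.

In the empirical case, $F$ differs from its population version by at most $C/\beta$, so the same bound holds. The moment estimates of Appendix C.1 show that the empirical and population losses of a net with bounded loss also differ by at most $C/\beta$. ∎
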